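# Fisher Ferromagnet: Contextual Preference Inference with Arbitrary Score Functions on Any Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmarks for large language models show the same prompt to every model. We ask how accurately two models can then be compared under the contextual Bradley–Terry–Luce model when the other models' scores may depend on the prompt in an arbitrary way. If the scores can be learned, the answer is the resistance distance $R$ of the Fisher random walk. We show that this answer fails for arbitrary scores: the information $I$ per prompt is exponentially small in $R$ once $R$ is large. Our main result is a lower bound valid on every graph and for all scores, $I\ge M^2/(1-M^2)$. Here $M$ is the two-point function of the XY ferromagnet whose couplings are a fixed multiple of the Fisher weights. The same argument shows that an explicit one-prompt estimator has truncated mean squared error at most $20(1-M)$. On the planar grid we obtain a Berezinskii–Kosterlitz–Thouless transition. The efficient variance grows exponentially with the distance between the two items when the weights are small, and polynomially when they are large, although $R$ is logarithmic in both cases.

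## 1 Introduction

Large language models are commonly evaluated by asking a judge which of two answers is better. Since a model's quality depends on the prompt $x$, the contextual Bradley–Terry–Luce (BTL) model gives item $i$ a score function $\theta_i(x)$. Item $i$ beats item $j$ with probability $\psi(\theta_i(x)-\theta_j(x))$, where $\psi(t)=1/(1+e^{-t})$. Only the pairs on a comparison graph are judged, so evidence about two given items $u,v$ must often travel through other items.

Zhang, Belloni, Fang, Lu and Xu (2025) study the functional
$$\mathcal Q(\Omega)=\mathbb E\big[\mathbb I(X\in\Omega)\{\theta_u(X)-\theta_v(X)\}\big].$$
They debias a plug-in estimator along the paths of their Fisher random walk. The comparisons contribute $\mathbb E[\mathbb I(X\in\Omega)R(X)]$ to its variance, where $R$ is the resistance distance between $u$ and $v$, and they read $R$ as the difficulty of the problem. Their theory draws a new prompt for each comparison and needs accurate estimates of all $n$ score functions. Their experiment, however, shows each prompt to every compared pair. Under that design the other items' scores can be removed by conditioning and need not be estimated. This suggests a question.

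> *If prompts are shared and the score functions are arbitrary, what takes the place of the resistance distance?*

The efficiency bound is then given by a conditional information $I$, the mean variance of $u$'s win count given the win counts of all items other than $u$ and $v$. The challenge is to bound $I$ from below. A single long path carries exponentially little information, so many paths must cooperate. Gaussian approximation is not available either. On a large graph with boundedly many games per item, some items win all their games, and the maximum likelihood estimator does not exist.

We bound $I$ by comparing it with a classical spin system. Put a unit vector of the plane at each item, and couple neighbours in proportion to their Fisher weight. If $M$ is the correlation between the vectors at $u$ and $v$, then
$$\frac{M^2}{1-M^2}\le I\le\frac1R .$$
There is no condition on the size, degrees or spectrum of the graph, or on the range of the scores.

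### 1.1 Contributions of this work

- **A comparison with the XY model on every graph.** Theorem 1 turns any lower bound on XY correlations into a statistical guarantee. It covers the conditional information, a one-prompt estimator, and an estimator of $\mathcal Q(\Omega)$ that fits no score function.
- **Failure of the resistance law.** Theorem 2 shows that $I$ is exponentially small in $R$ for large $R$. It can also be exponentially small in the graph distance while $R$ stays bounded.
- **A phase transition on the planar grid.** Theorem 3 shows that $I$ decays exponentially with distance for weak edges and polynomially for strong edges. A constant number of games per pair suffices for the polynomial regime.
- **Cases where resistance remains correct.** Theorem 4 recovers the rate $R$ when the Fisher random walk has a short cover time, and on tori of every dimension.

### 1.2 Related literature

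Debiased contextual inference (Zhang et al., 2025; Frauen et al., 2026) relies on rates of convergence for nuisance functions. For the BTL model without contexts, Hendrickx, Olshevsky and Saligrama (2019) and Chen (2023) relate the error to effective resistance. The most recent general-graph guarantees we know require a Laplacian spectral gap of order at least $\log n$ (Yang and Ma, 2026) or larger than $\log^2n$ (Han, Luo and Xu, 2026). These conditions exclude all large graphs with boundedly many games per item. Conditional likelihood and its efficiency in the presence of incidental parameters are classical (Andersen, 1970; Lindsay, 1983; Hahn, 1997). Our Proposition 1 is an instance of that theory.

Abbe et al. (2018) and Garban and Spencer (2022) connect inference with the XY model in the opposite direction: an estimator for a synchronization problem yields order for the ferromagnet. Garban and Sepúlveda (2024) find a Kosterlitz–Thouless transition in the reconstruction of a Gaussian free field. We are not aware of earlier work that bounds the accuracy of BTL inference by ferromagnetic correlations.

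Our proof borrows four ideas.

- Replacing edges one at a time by randomly erased ones comes from information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020), where it proves impossibility results.
- Log-concavity of conditioned counts comes from the theory of stable polynomials (Wagner, 2011).
- The inequality in Lemma S3 is the XY analogue of one due to Regev and Stephens-Davidowitz (2017), and is proved in the same way.
- Lemma S4 adapts the use of Wells' inequality by Dario and Garban (2025).

The step that joins these ideas is Lemma S2, which compares a Bernoulli game with an unbounded symmetric noise.

**Paper Organization.** Section 2 describes the design and the estimators. Section 3 states the comparison theorem, Section 4 the upper bounds, and Section 5 the applications. Proofs are in the Supplementary Material.

## 2 Preference Inference with Shared Prompts

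### 2.1 Contextual BTL model with a common schedule

A schedule is a finite set of games among the items $[n]$. Game $g$ has distinct players $g^+$ and $g^-$, and the pair $ij$ plays $m_{ij}$ games. We assume that the graph of compared pairs is connected. Prompts $X_1,\dots,X_L$ are i.i.d., and the whole schedule is played on each prompt. Outcomes are independent given the prompts.

Fix a prompt and write $\theta\in\mathbb R^n$ for its scores. Let $Y_g$ indicate that $g^+$ wins, and set
$$p_g=\psi(\theta_{g^+}-\theta_{g^-}),\qquad c_g=p_g(1-p_g),\qquad w_{ij}=m_{ij}\,\psi'(\theta_i-\theta_j).$$
The Fisher weight $w_{ij}$ is the sum of $c_g$ over the games of the pair. The Fisher random walk steps from $i$ to $j$ with probability proportional to $w_{ij}$. Let $\mathscr L$ be the Laplacian with these weights, and put
$$\delta=e_u-e_v,\qquad \gamma=\theta_u-\theta_v,\qquad R=\delta^\top\mathscr L^\dagger\delta .$$

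### 2.2 Estimators that fit no score function

Let $D_i$ be the number of games won by $i$. Let $N(d)$ be the number of outcomes of the schedule with win vector $d$. Then
$$\mathbb P(D=d)\propto N(d)\,e^{\theta^\top d}. \tag{1}$$
Write $T=(D_i)_{i\ne u,v}$. Given $T$, the law of the outcomes depends on $\theta$ only through $\gamma$. It is an exponential family with sufficient statistic $D_u$. The *conditional information* is
$$I(\theta)=\mathbb E\operatorname{Var}(D_u\mid T).$$

If the gap $\gamma$ is the same for all prompts, let $\hat\gamma$ maximize the product of the $L$ conditional likelihoods. The next result shows that $I$ limits every method, conditional or not.

**Proposition 1 (Efficiency bound).** *Fix the schedule and an atomless prompt distribution. Let $\theta^*(\cdot)$ be bounded and measurable with constant gap $\gamma^*$, and let $\bar I=\mathbb E\,I(\theta^*(X))$. Then $\sqrt L(\hat\gamma-\gamma^*)\rightsquigarrow \mathrm N(0,1/\bar I)$. Moreover, for every $\eta>0$,*
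$$\liminf_{L\to\infty}\ \inf_{\check\gamma}\ \sup_{\theta}\ L\,\mathbb E_\theta(\check\gamma-\gamma)^2\ge 1/\bar I .$$
*The infimum is over all estimators. The supremum is over measurable score functions with constant gap that lie within $\eta$ of $\theta^*$ in supremum norm.*

The gap can also be estimated from one prompt, by
$$\tilde\gamma=\log\frac{N(D)}{N(D+\delta)},$$
with $\tilde\gamma=+\infty$ if the denominator vanishes. The number $N(d)\prod_i d_i!$ is the permanent of a 0–1 matrix with one row per game and $d_i$ columns for item $i$. Hence these counts can be approximated in randomized polynomial time (Jerrum, Sinclair and Vigoda, 2004).

## 3 Comparison with the Fisher Ferromagnet

**Definition 1 (Fisher ferromagnet).** The XY model with couplings $J_{ij}\ge0$ is the law on angles $\varphi\in(\mathbb R/2\pi\mathbb Z)^n$ with density proportional to $\exp\{\sum_{i<j}J_{ij}\cos(\varphi_i-\varphi_j)\}$. The Fisher ferromagnet is the case $J_{ij}=w_{ij}/100$. Its two-point function is
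$$M=M(\theta)=\langle\cos(\varphi_u-\varphi_v)\rangle .$$

**Theorem 1 (Comparison theorem).** *For every schedule, every $\theta\in\mathbb R^n$ and every $u\ne v$,*
$$I\ge\frac{M^2}{1-M^2}\qquad\text{and}\qquad \mathbb E\min\{(\tilde\gamma-\gamma)^2,1\}\le20\,(1-M).$$

The proof is in Section S1. It views the games as noise that hides $D_u$ from an observer of $T$, and it has three steps.

1. Each game hides at least as much as a symmetric Poisson noise that is present with probability $c_g/33$.
2. For the resulting network, the probabilities of the win vectors are Fourier coefficients of an XY model on a random subgraph.
3. On average, that model is at least as ordered as the Fisher ferromagnet.

The theorem also gives inference on $\mathcal Q(\Omega)$ when the gap varies with the prompt. Suppose $|\theta_u(x)-\theta_v(x)|\le B$. Clip each $\tilde\gamma_\ell$ to $[-B-1,B+1]$, multiply by $\mathbb I(X_\ell\in\Omega)$, and let $\hat{\mathcal Q}$ be the average over the prompts.

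**Corollary 1 (Average preference).** *For all measurable score functions with this bound on the gap,*
$$|\mathbb E\hat{\mathcal Q}-\mathcal Q(\Omega)|\le C_B\,\mathbb E\big[\mathbb I(X\in\Omega)\{1-M(\theta(X))\}\big],\qquad \operatorname{Var}\hat{\mathcal Q}\le (B+1)^2/L,$$
*where $C_B$ depends only on $B$.*

## 4 Upper Bounds on the Information

Let $w_*$ be the minimum of $1$ and the Fisher weights of the compared pairs. Let $n_u$ be the number of games played by $u$.

**Theorem 2 (Failure of the resistance law).** *There is a universal constant $C$ such that the following hold for every schedule and every $\theta$.*

*(i) $I\le 1/R$. If $w_*R\ge1$, then $I\le Ce^{-w_*R/10}$.*

*(ii) $I\le n_u^2\sum_{P}\prod_{ij\in P}\sqrt{2w_{ij}}$, where $P$ runs over the simple paths from $u$ to $v$.*

The proof is in Section S2. The reason for (i) is that $1/R$ is the mean squared error of the best *linear* predictor of $D_u$ from $T$. Since $D_u$ is an integer, rounding that predictor almost always recovers it once $1/R$ is small.

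Part (ii) shows that bounded resistance gives no protection. On a large cube in $\mathbb Z^3$ with all weights equal to $1/60$, the resistance $R$ is bounded. Yet $I$ decays exponentially with the distance between $u$ and $v$, because $5\sqrt{2/60}<1$.

## 5 Applications to Lattices and Well-Connected Graphs

### 5.1 A phase transition on the planar grid

Index the items by $\mathbb Z^2$ and let each pair of neighbours play at most $m$ games. Suppose that all Fisher weights of neighbours lie in $[w,W]$, where $w>0$. Let $I_\infty$ be the limit of $I$ along the boxes $[-k,k]^2$, and let $r\ge2$ be the graph distance between $u$ and $v$.

**Theorem 3 (Berezinskii–Kosterlitz–Thouless transition).** *There are universal constants $w_0,c,C>0$ with the following properties.*

*(i) If $W\le1/20$, then $I_\infty\le Cm^2(0.95)^r$.*

*(ii) If $w\ge w_0$, then*
$$c_w\,r^{-a(w)}\le I_\infty\le C_W\,r^{-c/W},$$
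*where $c_w>0$, $C_W<\infty$, and $a(w)\to0$ as $w\to\infty$.*

The proof is in Section S3. For an example, take scores $\pm s/2$ in a checkerboard pattern, with $s$ large and exactly $m$ games per pair. All weights equal $m\psi'(s)$, so increasing $m$ moves the design from (i) to (ii). The resistance is of order $\log r$ throughout. By Proposition 1, the efficient variance under arbitrary scores is exponentially large in $r$ in the first regime and polynomial in the second.

### 5.2 When resistance gives the right rate

Let $\chi$ be the Gaussian free field with weights $w_{ij}$. That is, $\chi_v=0$ and the density is proportional to $\exp\{-\frac12\sum_{i<j}w_{ij}(\chi_i-\chi_j)^2\}$. Put $\Gamma=\mathbb E\max_i|\chi_i|$.

**Theorem 4 (Resistance regime).** *We have $1-M\le C_1R$ in each of the following cases.*

*(i) The graph is arbitrary, $\Gamma\le1/80$, and $C_1=3200$.*

*(ii) The graph is a nearest-neighbour torus of any dimension and any even side length at least 4, the weights lie within a factor $K$ of each other, and $C_1=100K$.*

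*In both cases $\mathbb E\min\{(\tilde\gamma-\gamma)^2,1\}\le20C_1R$. If also $R\le1/(2C_1)$, then $1/(8C_1R)\le I\le 1/R$.*

The proof is in Section S3. By Ding, Lee and Peres (2012), $\Gamma^2$ is comparable to the cover time of the Fisher random walk divided by the total Fisher weight. Also, $\Gamma^2$ is at most $2\log(2n)$ times the largest resistance in the graph. For bounded scores, case (i) therefore includes, with high probability, the Erdős–Rényi graphs with $np\ge C\log n$ for a large enough $C$. There, Corollary 1 has bias $O(1/(np))$ without any smoothness. In case (ii), the one-prompt error has the order of the Cramér–Rao bound $R$ for every pair, however large the torus is.

## 6 Discussion

With shared prompts, two models can be compared without learning any score function. On the graphs of Theorem 4 this costs at most a constant factor, provided the resistance is small. For large resistance the cost is exponential in $R$.

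The results have three limitations. The constant $100$ is not optimized, and we do not determine the exact exponent in Theorem 3(ii). We do not prove an upper bound on $I$ in terms of $M$. Finally, the polynomial lower bound on the planar grid concerns the mean information per prompt, so it does not control the error from a single prompt at large distance.

---

# Supplementary Material

We use three published facts about the XY model. Theorem 1 needs only the first.

**(G)** (Ginibre, 1970.) The correlation $\langle\cos(\varphi_u-\varphi_v)\rangle$ is nonnegative and nondecreasing in every coupling.

**(FS)** (Fröhlich and Spencer, 1981.) On $\mathbb Z^2$ with constant nearest-neighbour coupling $\beta\ge\beta_0$, the infinite-volume correlation at distance $r$ is at least $c_\beta(1+r)^{-1/(2\pi\beta')}$. Here $c_\beta>0$, and $\beta'\to\infty$ as $\beta\to\infty$. The infinite-volume correlation is the limit along boxes with free boundary.

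**(FSS)** (Fröhlich, Simon and Spencer, 1976.) On an even torus with constant coupling $\beta$ and unweighted Laplacian $\mathscr L_1$, every real vector $f$ with sum zero satisfies
$$\Big\langle\Big|\sum_jf_je^{\mathrm i\varphi_j}\Big|^2\Big\rangle\le \frac2\beta\, f^\top\mathscr L_1^\dagger f .$$

## S1 Proof of Theorem 1 and Corollary 1

Write $b_g=e_{g^+}-e_{g^-}$. A *Skellam* variable will mean the difference of two independent Poisson$(1/2)$ variables. It has variance $1$ and characteristic function $e^{\cos t-1}$.

A *network* is a random vector $S=\sum_g\xi_gb_g$, where the $\xi_g$ are independent and each is Bernoulli, Skellam or zero. Up to a deterministic shift, $D$ is the network with $\xi_g=Y_g$. For a network with mass function $P$, define
$$\mathcal I(S)=\mathbb E\operatorname{Var}\big(S_u\mid (S_i)_{i\ne u,v}\big),\qquad \Delta(S)=\sum_s\frac{\{P(s+\delta)-P(s)\}^2}{P(s+\delta)+P(s)},$$
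with $0/0=0$. Let $\Lambda=P(S+\delta)/P(S)$, and let $\epsilon$ be an independent Bernoulli$(1/2)$ variable. Direct calculation gives
$$\Delta(S)=\mathbb E\frac{(1-\Lambda)^2}{1+\Lambda}+(1-\mathbb E\Lambda)=2-4\,\mathbb E\frac{\Lambda}{1+\Lambda}=2-8\,\mathbb E\operatorname{Var}(\epsilon\mid S+\epsilon\delta). \tag{S1}$$
Note that $\mathbb E\Lambda\le1$.

### S1.1 Replacing games by symmetric noise

Call a nonnegative sequence *log-concave* if $Q_kQ_{l+1}\le Q_{k+1}Q_l$ for all $k<l$. Its support is then an interval.

**Lemma S1.** *For any network, any $s\in\mathbb Z^n$ and any $i\ne j$, the sequence $k\mapsto P(s+k(e_i-e_j))$ is log-concave.*

*Proof.* First suppose that all the $\xi_g$ are Bernoulli, with means $p_g$. Up to a monomial factor, the generating function of $S$ is $\prod_g\{p_gz_{g^+}+(1-p_g)z_{g^-}\}$. This polynomial is stable, meaning that it has no zero with all variables in the open upper half-plane.

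Differentiation and substitution of a real value preserve stability or give the zero polynomial (Wagner, 2011, Lemma 2.4). Use these operations to extract the relevant coefficient in every variable other than $z_i,z_j$, and then set $z_j=1$. The result is zero or a real-rooted polynomial in $z_i$. By homogeneity, its coefficients are the sequence in question, which is therefore log-concave.

A Skellam variable is a weak limit of differences of sums of Bernoulli variables. Log-concavity passes to pointwise limits, which gives the general case. ∎

**Lemma S2.** *Let $J$ have a log-concave mass function $Q$ on $\mathbb Z$, and let $\mathbb Ef(J)^2<\infty$. For $\xi$ independent of $J$, put $V(\xi)=\mathbb E\operatorname{Var}(f(J)\mid J+\xi)$. Then*
$$V(\mathrm{Bernoulli}(p))\ge\frac{p(1-p)}{33}\,V(\mathrm{Skellam}).$$

*Proof.* Call $k$ a *bond* if $k$ and $k+1$ are both in the support. For a bond, put
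$$\nabla_k=f(k+1)-f(k),\qquad E_k=\min(Q_k,Q_{k+1})\nabla_k^2 .$$
For Bernoulli noise, the event $J+\xi=k+1$ leaves two possible values of $J$. With $q=1-p$,
$$V(\mathrm{Bernoulli}(p))=\sum_k\frac{pq\,Q_kQ_{k+1}}{pQ_k+qQ_{k+1}}\nabla_k^2\ge pq\sum_kE_k .$$
It remains to show that $V(\xi)\le33\sum_kE_k$ for Skellam $\xi$.

The ratios $Q_{k+1}/Q_k$ are nonincreasing. Hence there are $k_-\le k_+$, each in the support or infinite, such that:

- the ratio exceeds $2$ on bonds $k<k_-$;
- it lies in $[1/2,2]$ on the *flat* bonds $k_-\le k<k_+$;
- it is below $1/2$ on bonds $k\ge k_+$.

Let $\Pi$ be the nearest-point map onto $[k_-,k_+]$. Using the predictor $f(\Pi(J+\xi))$,
$$V(\xi)\le2\,\mathbb E\{f(J)-f(\Pi J)\}^2+2\,\mathbb E\{f(\Pi J)-f(\Pi(J+\xi))\}^2 . \tag{S2}$$

For $j>k_+$, the Cauchy–Schwarz inequality gives
$$\{f(j)-f(k_+)\}^2\le3\sum_{k=k_+}^{j-1}(3/2)^{j-1-k}\nabla_k^2 .$$
In this sum $Q_j\le2^{-(j-1-k)}Q_{k+1}$. Multiply by $Q_j$, sum over $j$, and use $\sum_{l\ge0}(3/4)^l=4$. The same argument applies to $j<k_-$. So the first expectation in (S2) is at most $12\sum_{k\text{ not flat}}E_k$.

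For the second expectation, condition on $\xi=t$. The square is at most $|t|\sum\nabla_k^2$, summed over the flat bonds between $J$ and $J+t$. A given flat bond $k$ is counted for at most $|t|$ values $j$ of $J$. By monotonicity of the ratios, each such value has $Q_j\le2^{|t|}\min(Q_k,Q_{k+1})$. So the second expectation is at most $\mathbb E[\xi^22^{|\xi|}]\sum_{k\text{ flat}}E_k$.

Since $|\xi|$ is dominated by a Poisson$(1)$ variable, $\mathbb E[\xi^22^{|\xi|}]\le6e<16.5$. Substituting into (S2) finishes the proof. ∎

Let $\omega$ contain each game $g$ independently with probability $\pi_g=c_g/33$. Let $S^\omega$ be the network with Skellam noise on $\omega$ and zero noise elsewhere. We claim that
$$I\ge\mathbb E_\omega\,\mathcal I(S^\omega),\qquad \Delta(D)\le\mathbb E_\omega\,\Delta(S^\omega). \tag{S3}$$

By (S1), both statements are lower bounds on a risk of the form $\mathbb E\operatorname{Var}(Z\mid O)$.

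- For the first, $Z=S_u$, and $O$ is $S$ with the coordinates $u,v$ merged by addition. The coordinates of $S$ sum to zero, so $O$ carries the same information as $(S_i)_{i\ne u,v}$.
- For the second, $Z=\epsilon$ and $O=S+\epsilon\delta$.

In both cases $O$ is itself a network.

Take any network and single out a game $g$ with noise $\xi$. Write $Z=Z^\circ+\zeta\xi$ and $O=O^\circ+\xi b$, where $\zeta$ and $b$ are deterministic and $(Z^\circ,O^\circ)$ is independent of $\xi$.

If $b=0$, the risk is a constant plus $\zeta^2\operatorname{Var}\xi$.

Otherwise $b=e_i-e_j$ for some $i\ne j$. Put $J=O^\circ_i$ and $K=O^\circ-Jb$. Observing $O$ is equivalent to observing $(K,J+\xi)$. Moreover, $Z$ differs from $Z^\circ-\zeta J$ by the observed quantity $\zeta(J+\xi)$. With $f_K(J)=\mathbb E[Z^\circ-\zeta J\mid K,J]$, the risk therefore equals
$$\mathbb E\operatorname{Var}(Z^\circ\mid K,J)+\mathbb E\operatorname{Var}\big(f_K(J)\mid K,J+\xi\big).$$
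The first term does not depend on $\xi$, and the second vanishes when $\xi=0$. Given $K$, the law of $J$ is log-concave by Lemma S1, so Lemma S2 applies to the second term.

In either case,
$$\text{risk}(\mathrm{Bernoulli}(p_g))\ge(1-\pi_g)\,\text{risk}(0)+\pi_g\,\text{risk}(\mathrm{Skellam}).$$
Applying this inequality to each game in turn proves (S3).

### S1.2 Skellam networks and the XY model

Let $P_\omega$ be the mass function of $S^\omega$, and let $d\varphi$ be normalized Haar measure on the angles. Fourier inversion and the symmetry of $S^\omega$ give
$$P_\omega(s)=\int e^{\mathrm is\cdot\varphi}\prod_{g\in\omega}e^{\cos(b_g\cdot\varphi)-1}\,d\varphi . \tag{S4}$$
Thus $M_\omega=P_\omega(\delta)/P_\omega(0)$ is the XY correlation with coupling $1$ for each game in $\omega$.

We twice use Ginibre's change of variables. If $\alpha,\alpha'$ are independent and Haar distributed, then so are $\alpha+\alpha'$ and $\alpha-\alpha'$. This holds because the map is a surjective homomorphism of a compact group.

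**Lemma S3.** *For every $\omega$, $\ \mathcal I(S^\omega)\ge M_\omega^2/(1-M_\omega^2)$ and $\Delta(S^\omega)\le3(1-M_\omega)$.*

*Proof.* Both claims are trivial if $M_\omega=0$, since $\Delta\le2$. Assume $M_\omega>0$, and write $P=P_\omega$ and $S=S^\omega$. The kernel
$$\mathcal K(\alpha,\alpha')=\prod_{g\in\omega}\exp\{2\cos(b_g\cdot\alpha)\cos(b_g\cdot\alpha')-2\}$$
is positive semidefinite, as one sees by expanding the exponentials. Put
$$[z,z']=\iint e^{\mathrm iz\cdot\alpha-\mathrm iz'\cdot\alpha'}\,\mathcal K(\alpha,\alpha')\,d\alpha\,d\alpha' .$$
The change of variables in (S4) gives $P(s)P(t)=[s+t,\,t-s]$. In particular, $[z,z]=P(0)P(z)$. Take $t=\delta$ and apply the Cauchy–Schwarz inequality. Since $P$ is symmetric,
$$P(s+\delta)\,P(s-\delta)\ge M_\omega^2\,P(s)^2\qquad\text{for all }s .$$

It follows that the support of $P$ is invariant under shifts by $\pm\delta$, so $\mathbb E\Lambda=1$. Summing over the support also gives
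$$\mathbb E\Lambda^2=\sum_s\frac{P(s+\delta)^2}{P(s)}\le M_\omega^{-2}\sum_sP(s+2\delta)=M_\omega^{-2}.$$

Let $F(S)=S_u-\mathbb E[S_u\mid(S_i)_{i\ne u,v}]$. Then $\mathbb EF=0$ and $F(s-\delta)=F(s)-1$. Hence $\mathbb E[F(\Lambda-1)]=\mathbb EF(S-\delta)=-1$. By Cauchy–Schwarz,
$$1\le\mathcal I(S)\,(M_\omega^{-2}-1),$$
which is the first claim.

Jensen's inequality under the probability measure with density $\Lambda$ gives
$$\mathbb E\frac{\Lambda}{1+\Lambda}\ge\frac1{1+\mathbb E\Lambda^2}\ge\frac{M_\omega^2}{1+M_\omega^2}.$$
By (S1), $\Delta(S)\le2(1-M_\omega^2)/(1+M_\omega^2)\le3(1-M_\omega)$. ∎

### S1.3 Removing the random subgraph

**Lemma S4.** $\mathbb E_\omega M_\omega\ge M$.

*Proof.* By (G), $M_\omega$ is increasing in $\omega$. By (S4), $P_\omega(0)$ is decreasing in $\omega$. Harris' inequality gives
$$\mathbb E_\omega M_\omega\ge\frac{\mathbb E_\omega[M_\omega P_\omega(0)]}{\mathbb E_\omega P_\omega(0)}=:M'.$$
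Averaging (S4) over $\omega$ shows that $M'$ is the mean of $\cos(\delta\cdot\varphi)$ under the density proportional to
$$\prod_g\big\{1+\kappa_ge^{\cos(b_g\cdot\varphi)}\big\},\qquad \kappa_g=\frac{\pi_g}{e(1-\pi_g)} .$$

Put $\beta_g=c_g/100$. Then $M'-M$ is a positive multiple of
$$\iint\{\cos(\delta\cdot\varphi)-\cos(\delta\cdot\varphi')\}\prod_g\big\{1+\kappa_ge^{\cos(b_g\cdot\varphi)}\big\}e^{\beta_g\cos(b_g\cdot\varphi')}\,d\varphi\,d\varphi'. \tag{S5}$$
Substitute $\varphi=\alpha-\alpha'$ and $\varphi'=\alpha+\alpha'$, and write
$$U_g=\cos(b_g\cdot\alpha)\cos(b_g\cdot\alpha'),\qquad V_g=\sin(b_g\cdot\alpha)\sin(b_g\cdot\alpha').$$
The first factor in (S5) becomes $2\sin(\delta\cdot\alpha)\sin(\delta\cdot\alpha')$. The factor for game $g$ becomes
$$e^{\beta_gU_g}\big\{e^{-\beta_gV_g}+\kappa_g\,e^{U_g}e^{(1-\beta_g)V_g}\big\}.$$

This is a power series in $U_g,V_g$ with nonnegative coefficients. To see this, note that $c_g\le1/4$ implies
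$$\frac{\beta_g}{1-\beta_g}\le\frac{c_g}{99}\le\min(\kappa_g,1).$$
Hence $\beta_g^{\,l}\le\kappa_g(1-\beta_g)^l$ for all $l\ge1$, so the second term in the braces dominates the negative coefficients of the first.

Therefore (S5) is an absolutely convergent nonnegative combination of terms $\iint h(\alpha)h(\alpha')\,d\alpha\,d\alpha'=(\int h)^2$ with $h$ real. So $M'\ge M$. ∎

### S1.4 Conclusion

*Proof of Theorem 1.* The function $t\mapsto t^2/(1-t^2)$ is convex and increasing on $[0,1)$. Combining (S3), Lemmas S3 and S4, and Jensen's inequality gives
$$I\ge\frac{M^2}{1-M^2},\qquad \Delta(D)\le3(1-M). \tag{S6}$$
For the network $D$, equation (1) shows that $\tilde\gamma-\gamma=-\log\Lambda$. For every $\lambda\ge0$,
$$\min(\log^2\lambda,1)\le\frac{6(1-\lambda)^2}{1+\lambda}.$$
By (S1), the truncated mean squared error is at most $6\Delta(D)\le20(1-M)$. ∎

*Proof of Corollary 1.* Fix a prompt, and let $\mathsf e$ be the error of the clipped estimate. If $|\log\Lambda|\le1$, then $\mathsf e=-\log\Lambda$. In all cases $|\mathsf e|\le2B+1$. Consequently,
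$$|\mathsf e-(1-\Lambda)|\le C_B\frac{(1-\Lambda)^2}{1+\Lambda}.$$
By (S1) and (S6), $|\mathbb E\,\mathsf e|\le C_B(1-M)$ after enlarging $C_B$. Integrating over the prompts in $\Omega$ gives the bias bound. The variance bound holds because the summands are i.i.d. and bounded by $B+1$. ∎

## S2 Proof of Theorem 2

(i) Let $h$ be harmonic for the weights $w_{ij}$ away from $u,v$, with $h_u=1$ and $h_v=0$. Put
$$H=h^\top(D-\mathbb ED)=\sum_g(b_g\cdot h)(Y_g-p_g).$$
Then $H=D_u-\ell(T)$ for an affine function $\ell$, and $\mathbb EH^2=h^\top\mathscr Lh=1/R$. Thus $I\le1/R$.

Let $\rho=w_*R$, so that $\mathbb EH^2\le1/\rho$. The current $w_{ij}|h_i-h_j|$ through any pair is at most the total current $1/R$. Hence $|b_g\cdot h|\le1/\rho$ for every game. For $t\ge1/2$, Bernstein's inequality gives
$$\mathbb P(|H|\ge t)\le2\exp\Big(-\frac{\rho t^2}{2+2t/3}\Big)\le2e^{-\rho t/5}.$$
Predict $D_u$ by an integer nearest to $\ell(T)$. The error is zero when $|H|<1/2$, and it never exceeds $2|H|$. For $\rho\ge1$, therefore,
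$$I\le4\,\mathbb E\big[H^2\,\mathbb I(|H|\ge1/2)\big]\le Ce^{-\rho/10}.$$

(ii) Let $Y'$ be a conditionally independent copy of $Y$ given $T$, with win vector $D'$. Then
$$I=\tfrac12\mathbb E(D_u-D_u')^2\le n_u^2\,\mathbb P(D_u>D_u').$$
Orient each game on which $Y$ and $Y'$ disagree from its winner to its loser under $Y$. The net outflow at $i$ is $D_i-D'_i$, which vanishes for $i\ne u,v$. So on the event $D_u>D_u'$ there is a directed simple path $P$ from $u$ to $v$. At each step $i\to j$ of $P$, item $i$ beats $j$ at least once in $Y$, and $j$ beats $i$ at least once in $Y'$.

Fix $P$ and write $p_{ij}=\psi(\theta_i-\theta_j)$. The condition on $Y$ has probability at most $\prod_{ij\in P}\min(1,m_{ij}p_{ij})$. The condition on $Y'$ has probability at most $\prod_{ij\in P}\min(1,m_{ij}p_{ji})$. The probability that both hold is at most the geometric mean of these two bounds. Finally,
$$\min(1,m_{ij}p_{ij})\min(1,m_{ij}p_{ji})\le m_{ij}\min(p_{ij},p_{ji})\le2w_{ij}.$$
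A union bound over $P$ completes the proof. ∎

## S3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Adding games cannot decrease $I$, because conditioning on their outcomes returns the original problem. So the limit $I_\infty$ exists.

There are at most $4\cdot3^{l-1}$ simple paths of length $l$ from $u$. Also $n_u\le4m$ and $3\sqrt{2/20}<0.95$. Part (i) now follows from Theorem 2(ii).

For the lower bound in (ii), Theorem 1 gives $I\ge M^2$ in every box. By (G), $M$ is at least the correlation in that box with constant coupling $\beta=w/100$. Take $w_0=\max(1,100\beta_0)$, let the box grow, and apply (FS). This gives the bound with $a(w)=1/(\pi\beta')$.

For the upper bound, consider the edges between the spheres of radii $l$ and $l+1$ around $u$. For $l<r$ these are disjoint cutsets, of total weight at most $CW(l+1)$. The Nash-Williams inequality gives $R\ge c\log r/W$. If $R\ge1$, apply Theorem 2(i) with $w_*=1$. Otherwise $r$ is bounded in terms of $W$, and the bound $I\le\operatorname{Var}D_u\le4W$ suffices. ∎

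*Proof of Theorem 4.* (i) Let $\chi'$ be an independent copy of $\chi$, and put $\Phi=A+\chi+\mathrm i\chi'$ with $A=1/20$. In polar coordinates, the arguments of $\Phi$ given its moduli form an XY model with couplings $w_{ij}|\Phi_i||\Phi_j|$ and $\arg\Phi_v=0$.

By Markov's inequality, the event $\{\max_i|\Phi_i|\le1/10\}$ has probability at least $1-40\Gamma\ge1/2$. On this event the couplings are at most $w_{ij}/100$, so by (G) the conditional mean of $\cos\arg\Phi_u$ is at most $M$. Since $\big|\Phi_u/|\Phi_u|-1\big|\le2|\Phi_u-A|/A$ and $\operatorname{Var}\chi_u=R$,
$$\frac{1-M}2\le\mathbb E(1-\cos\arg\Phi_u)\le\frac{2\,\mathbb E|\Phi_u-A|^2}{A^2}=1600R .$$

(ii) Suppose that the weights lie in $[w,Kw]$. Apply (G), and then (FSS) with $f=\delta$ and $\beta=w/100$. This gives
$$1-M\le\frac{100}{w}\,\delta^\top\mathscr L_1^\dagger\delta\le100KR .$$

The remaining statements follow from Theorems 1 and 2(i), since $M^2/(1-M^2)\ge1/\{8(1-M)\}$ when $M\ge1/2$. ∎

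## S4 Proof of Proposition 1

Let $\mu_t(T)$ be the conditional mean of $D_u$ when the gap is $t$. The estimator $\hat\gamma$ solves $\sum_\ell\{D_{\ell u}-\mu_t(T_\ell)\}=0$. The summands are i.i.d. and bounded, and they are smooth and nonincreasing in $t$. At $\gamma^*$ they have mean zero, variance $\bar I$, and mean derivative $-\bar I$. The graph is connected, so $M>0$, and Theorem 1 gives $\bar I>0$. The standard limit theorem for monotone estimating equations proves the first claim.

For the lower bound we build a mixture submodel in which $(X,T)$ is ancillary. Approximate $\theta^*$ uniformly by a function that takes finitely many values $t_b$, each with gap $\gamma^*$, on cells $E_b$. Let $\mathcal T$ be the finite support of $T$. For a fixed gap, (1) shows that $\mathbb P_\theta(T=\tau)$ is a positive multiple of
$$\exp\Big\{\sum_{i\ne u,v}(\theta_i-\theta_v)\tau_i\Big\},$$
up to a normalizing factor common to all $\tau$. These exponentials are linearly independent on every open set.

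We can therefore choose $|\mathcal T|$ vectors $t_{bj}$, arbitrarily close to $t_b$ and with gap $\gamma^*$, whose laws of $T$ are linearly independent. Put $t_{bj}(\gamma)=t_{bj}+(\gamma-\gamma^*)e_u$. Let $G_b(\gamma)$ be the square matrix whose $j$th column is the law of $T$ under $t_{bj}(\gamma)$. Define
$$\lambda_b(\gamma)=G_b(\gamma)^{-1}G_b(\gamma^*)\,\mathbf 1/|\mathcal T| .$$
Its entries sum to one and are smooth and positive near $\gamma^*$.

In the submodel, a prompt in $E_b$ receives the scores $t_{bj}(\gamma)$ with probability $\lambda_{bj}(\gamma)$, independently across prompts. The law of $(X,T)$ does not depend on $\gamma$, so the likelihood score is $D_u-\mu_\gamma(T)$. The Fisher information at $\gamma^*$ is
$$\sum_b\mathbb P(X\in E_b)\,\frac1{|\mathcal T|}\sum_jI(t_{bj}).$$
Since $I$ is continuous, this can be made arbitrarily close to $\bar I$.

To return to deterministic score functions, fix $L$ and split the cells into finitely many pieces. Assign the index $j$ independently to each piece with probabilities $\lambda_{bj}(\gamma)$. For $\gamma$ near $\gamma^*$, every resulting score function has constant gap and lies within $\eta$ of $\theta^*$. On the event that the $L$ prompts fall in distinct pieces, the averaged law of the data equals that of the submodel.

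The prompt distribution is atomless, so nested refinements make the probability of this event increase to one. By monotone convergence, the supremum risk of any estimator is at least its risk in the submodel, at every $\gamma$ near $\gamma^*$. The van Trees inequality for the submodel, followed by letting the approximation error tend to zero, gives the bound $1/\bar I$. ∎
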